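\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X_n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Reference and Shrinkage Priors in Spiked Covariance Models:\\ Residual Bias, a Discontinuous Transition and Slow Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reference prior and the shrinkage inverse-Wishart prior were introduced to remove the eigenvalue bias of conjugate covariance priors. We determine their posterior behavior in the Gaussian spiked model when $p/n\to\gamma\in(0,\infty)$. The analysis covers priors with uniform eigenvectors and independent eigenvalues from a common smooth density. The posterior spreads the equal noise eigenvalues into a Gaussian cloud of relative variance $\sqrt{2p}/n$. Although this cloud vanishes, it has three consequences. First, the posterior of each supercritical spike is asymptotically normal with the correct variance, but is displaced by an explicit number of standard deviations. Its credible intervals undercover, and we give a correction that restores their level. Second, the posterior undergoes a discontinuous transition at spike strength $\sqrt{p/n}+\kappa_*p^{-1/6}$, with $\kappa_*$ explicit. Below this point it asserts that there is no spike, even when the largest sample eigenvalue detects one. Third, on typical data from the model, the Gibbs sampler has mixing time at least $\exp(c\sqrt p)$, even if the eigenvectors are drawn exactly.
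\end{abstract}

\section{Introduction}

Principal component analysis requires inference on the leading eigenvalues of a covariance matrix. When the dimension $p$ is comparable to the sample size $n$, the sample eigenvalues are poor estimates of them. In the spiked model of Johnstone (2001), a spike of strength $\theta$ produces an outlying sample eigenvalue only if $\theta>\sqrt{p/n}$, and that eigenvalue is biased upward (Baik et al., 2005; Baik and Silverstein, 2006; Paul, 2007).

The conjugate Bayesian analysis adds to this bias. Lee et al.\ (2024) described the inflation of the spiked eigenvalues under the inverse-Wishart posterior and proposed two corrections for diverging spikes. The inflation is usually attributed to the factor $\prod_{i<j}|\lambda_i-\lambda_j|$ in the prior density of the eigenvalues. The reference prior of Yang and Berger (1994) and the shrinkage inverse-Wishart (SIW) prior of Berger et al.\ (2020) delete this factor, at the price of requiring Markov chain Monte Carlo. Lee et al.\ (2024) pointed out that the SIW posterior lacked a high-dimensional theory. In their experiments it had good coverage in some settings and poor coverage in others, and the efficiency of its sampler fell as $p$ grew.

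Kim et al.\ (2025) later obtained convergence rates for a generalized SIW prior when $p/n\to\infty$ and the spikes are at least of order $p/n$. Their prior is given the number of spikes and has hyperparameters that grow with $n$ and $p$. Yekutieli et al.\ (2026) studied hierarchical priors with uniform eigenvectors. For the original priors, two questions remain. Is the posterior uncertainty correct, and can the usual samplers be relied on to compute it?

In this work, we answer both questions in the negative and trace the two failures to one cause. The likelihood carries little information about the individual noise eigenvalues, so the prior volume drives them apart until their relative variance reaches $\sqrt{2p}/n$. The resulting cloud already explains more dispersion than the data contain. Any further eigenvalue at relative distance $x$ from the noise level is then penalized by a factor of about $\exp\{-nx^2/(2\sqrt{2p})\}$. This penalty is too weak to affect consistency for a fixed supercritical spike. It is strong enough to move the posterior by an amount comparable to its width, to hide detectable spikes, and to trap a Markov chain. The limiting constants do not depend on the eigenvalue density, so no fixed choice of hyperparameters removes these effects.

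The mechanism recalls Stein's (1959) example, in which a flat prior inflates the sum of squares of many normal means. Several tools are also taken from earlier work. We bound posterior mass by tests, following Schwartz (1965), and use the statistic and martingale decomposition of Cai and Ma (2013). Integration by parts for orthogonal matrix integrals is used as in Collins et al.\ (2009). Our rank-one calculations are versions of those in Guionnet and Ma\"ida (2005) and Onatski et al.\ (2013). The passage from a free energy barrier to slow mixing is standard; see Bandeira et al.\ (2023) for other Bayesian examples. The main new step is to compare integrated likelihoods with $p$ free eigenvalues to accuracy $\exp\{o(\sqrt p)\}$.

Section \ref{sec:model} introduces the model and the priors. Section \ref{sec:post} describes the posterior of the eigenvalues, and Section \ref{sec:mix} treats posterior sampling. Section \ref{sec:conc} concludes. All proofs are in the Appendix.

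\section{Spiked Covariance Model and Prior Distributions}\label{sec:model}

Let $\X=(X_1,\ldots,X_n)$ be independent observations from $N_p(0,\Sigma_0)$, where
\[
\Sigma_0=\sigma^2\Big(I_p+\sum_{k=1}^K\theta_k\xi_k\xi_k^\top\Big),\qquad \gamma_n=p/n\to\gamma\in(0,\infty),
\]
and the $\xi_k$ are orthonormal. Let $\ell_1\ge\cdots\ge\ell_p$ be the eigenvalues of $S=n^{-1}\sum_aX_aX_a^\top$.

We write the unknown covariance as $\Sigma=U\diag(\lambda)U^\top$, with $U=(u_1,\ldots,u_p)$, and use the possibly improper prior $\prod_i g(\lambda_i)\,d\lambda\,dU$. Here $dU$ is the Haar probability measure. The prior involves neither $K$ nor $\sigma^2$. Under the posterior, the eigenvalues are independent given $U$, with
\begin{equation}\label{eq:cond}
\pi(\lambda_i\mid U,\X)\propto g(\lambda_i)\lambda_i^{-n/2}\exp\{-n\,u_i^\top Su_i/(2\lambda_i)\}.
\end{equation}
We denote the $k$th largest eigenvalue by $\lambda_k(\Sigma)$ and the operator norm by $\|\cdot\|$.

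\begin{assumption}[Prior]\label{as:prior}
The function $g$ is fixed, positive and continuously differentiable on $(0,\infty)$, and $g(\lambda)\le C(\lambda^C+\lambda^{-C})$ for some $C$. If $\gamma\ge1$, then $g(\lambda)=O(\lambda^N)$ as $\lambda\to0$ for every $N$.
\end{assumption}

The SIW prior with scale matrix $hI_p$, $h>0$, has $g(\lambda)=\lambda^{-a}e^{-h/(2\lambda)}$ and is covered for every $\gamma$. The reference prior has $g(\lambda)=1/\lambda$ and is covered for $\gamma<1$. Assumption \ref{as:prior} is in force throughout. We consider two regimes for the spikes.

\begin{assumption}[Supercritical spikes]\label{as:super}
The number $K\ge0$ and the strengths $\theta_1>\cdots>\theta_K>\sqrt\gamma$ are fixed.
\end{assumption}

\begin{assumption}[A weak spike]\label{as:weak}
We have $K=1$, $\gamma\ne1$, and $0\le\theta_1=\theta_{1,n}\le\sqrt{\gamma_n}+Cp^{-1/6}$ for some $C$.
\end{assumption}

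Define $\psi(x)=(1+x)(1+\gamma_n/x)$. Let $\hat\theta_k$ be the root of $\psi(\hat\theta_k)=\ell_k/\sigma^2$ above $\sqrt{\gamma_n}$, when it exists. We use the following known facts, stated for $\sigma^2=1$.

\begin{itemize}
\item[(F1)] Under Assumption \ref{as:super}, the following limits hold in probability. The empirical law of the $\ell_j$ converges to the Marchenko--Pastur law. Also $\ell_k-\psi(\theta_k)\to0$ for $k\le K$, $\ell_{K+1}\to(1+\sqrt\gamma)^2$, and $\ell_p\to(1-\sqrt\gamma)^2$ if $\gamma<1$ (Baik and Silverstein, 2006). Moreover,
\[
\sqrt n(\hat\theta_k-\theta_k)\Rightarrow N(0,\omega_k^2),\qquad \omega_k^2=\frac{2\theta_k^2(1+\theta_k)^2}{\theta_k^2-\gamma}
\]
(Paul, 2007; Bao et al., 2022).
\item[(F2)] Let $K=0$, $\gamma\ne1$ and $\zeta>0$. With probability tending to one, $\ell_1\le(1+\sqrt{\gamma_n})^2+p^{-2/3+\zeta}$, and the empirical law of the $\ell_j$ is within Kolmogorov distance $p^{-1+\zeta}$ of the Marchenko--Pastur law with ratio $\gamma_n$ (Pillai and Yin, 2014).
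\item[(F3)] If $K=1$ and $\theta_1=\sqrt{\gamma_n}+(\kappa+o(1))p^{-1/6}$ with $\kappa>0$, then $\ell_1=\psi(\theta_1)+o_P(p^{-1/3})$ (Bloemendal et al., 2016).
\end{itemize}
The condition $\gamma\ne1$ in Assumption \ref{as:weak} is needed only for (F2).

\section{Posterior Distribution of the Eigenvalues}\label{sec:post}

\subsection{Dispersion of the Non-spiked Eigenvalues}

The true non-spiked eigenvalues are all equal. Theorem \ref{thm:cloud} describes how a posterior draw separates them. Put
\[
s_n=\sqrt{2p}/n,
\]
and let $\mu_\Sigma$ be the empirical law of the $p$ numbers $(\lambda_i/\sigma^2-1)/\sqrt{s_n}$. We write $W_2$ for the quadratic Wasserstein distance.

\begin{theorem}\label{thm:cloud}
Suppose Assumption \ref{as:super} or Assumption \ref{as:weak} holds. For every $\delta>0$,
\[
\pi\big(W_2(\mu_\Sigma,N(0,1))>\delta\mid\X\big)\to0\quad\text{in probability.}
\]
\end{theorem}

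The case $K=0$ is proved in Appendix \ref{app:null}, and the other cases in Appendices \ref{app:bvm} and \ref{app:jump}. The value of $s_n$ has a simple explanation. If $R=\sum_i(\lambda_i/\sigma^2-1)^2$, the integrated likelihood behaves like $\exp\{-R^2/(8\gamma_n^2)\}$, whereas the prior volume grows like $R^{p/2}$. Their product is largest at $R=ps_n$, which is of order $\sqrt p$. The likelihood alone would confine $R$ to a bounded range.

\subsection{Bias and Bias Correction for the Spiked Eigenvalues}

We next give the limit of the joint posterior of the spikes.

\begin{theorem}\label{thm:bvm}
Suppose Assumption \ref{as:super} holds with $K\ge1$, and define
\[
\Delta_k=\frac{\gamma^{3/2}(1+\theta_k)}{\theta_k^2\sqrt{\theta_k^2-\gamma}}.
\]
The total variation distance between the posterior law of
\[
\Big(\sqrt n\,\{\lambda_k(\Sigma)/\sigma^2-1-\hat\theta_k\}/\omega_k\Big)_{k\le K}
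\]
and $\bigotimes_{k\le K}N(-\Delta_k,1)$ tends to zero in probability. In addition, for every $\eps>0$, the posterior probability of $\max_{j>K}|\lambda_j(\Sigma)/\sigma^2-1|>\eps$ tends to zero in probability.
\end{theorem}

The proof is in Appendix \ref{app:bvm}. These priors therefore remove the leading bias of the sample eigenvalues for every fixed supercritical spike, without being told $K$. However, they overcorrect by $\Delta_k$ posterior standard deviations.

In the spirit of the post-hoc correction of Lee et al.\ (2024), the remaining bias can be removed draw by draw. Given $K$, let $\bar\lambda$ be the mean of the $p-K$ smallest eigenvalues of $\Sigma$, let $\tilde\theta_k=\lambda_k(\Sigma)/\bar\lambda-1$, and set
\[
\lambda_k^{\rm adj}(\Sigma)=\lambda_k(\Sigma)\Big\{1+\frac{\gamma_ns_n(1+\tilde\theta_k)}{\tilde\theta_k(\tilde\theta_k^2-\gamma_n)}\Big\}.
\]
A draw with $\tilde\theta_k\le\sqrt{\gamma_n}$ is left unchanged.

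\begin{corollary}\label{cor:cover}
Under the conditions of Theorem \ref{thm:bvm}, the coverage probability of the equal-tailed $1-\alpha$ credible interval for the $k$th eigenvalue converges to
\[
\Phi(z-\Delta_k)-\Phi(-z-\Delta_k)<1-\alpha,
\]
where $\Phi$ is the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$. The coverage of the interval based on $\lambda_k^{\rm adj}(\Sigma)$ converges to $1-\alpha$.
\end{corollary}

For $\gamma=10$, the limiting coverage of a 95\% interval is about $0.87$ at $\theta_k=7$, $0.50$ at $\theta_k=5$ and $0.02$ at $\theta_k=4$. It tends to zero as $\theta_k\downarrow\sqrt\gamma$. The first simulation setting of Lee et al.\ (2024) has $\theta_k\ge49$ and $p/n\le10$. There $\Delta_k<0.02$, which agrees with the good coverage they report in that setting.

\subsection{Posterior Detection of a Spike}

The largest sample eigenvalue detects a spike consistently once $\theta_1-\sqrt{\gamma_n}\ge p^{-1/3+\zeta}$ for some $\zeta>0$ (Bloemendal et al., 2016). The posterior needs a much larger excess, and then changes abruptly.

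\begin{theorem}\label{thm:jump}
Suppose Assumption \ref{as:weak} holds. Define
\[
\kappa_n=p^{1/6}(\theta_{1,n}-\sqrt{\gamma_n}),\qquad
\kappa_*=\sqrt\gamma\,\Big\{\frac{3(1+\sqrt\gamma)^2}{4\sqrt2}\Big\}^{1/3}.
\]
For every $\eps>0$ there is $c>0$ such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] If $\limsup\kappa_n<\kappa_*$, then $\pi(\|\Sigma/\sigma^2-I_p\|>\eps\mid\X)\le e^{-c\sqrt p}$.
\item[(b)] If $\kappa_n\to\kappa>\kappa_*$, then $\pi(|\lambda_1(\Sigma)/\sigma^2-1-\sqrt\gamma|>\eps\mid\X)\le e^{-c\sqrt p}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:jump}. The posterior location of $\lambda_1(\Sigma)$ jumps from $\sigma^2$ to $\sigma^2(1+\sqrt\gamma)$. Part (a) includes every fixed $\theta_1\in(0,\sqrt\gamma)$. For such a spike, the sample eigenvalues cannot decide whether it is present (Onatski et al., 2013). The posterior nevertheless excludes it, and credible intervals for $\lambda_1(\Sigma_0)$ have limiting coverage zero.

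\section{Convergence of Posterior Samplers}\label{sec:mix}

Call a posterior-preserving Markov transition \emph{$\rho$-local} if it is of one of three types:
\begin{enumerate}
\item[(i)] it keeps $\lambda$ fixed and updates $U$ in any manner;
\item[(ii)] it keeps $U$ fixed and redraws some or all of the $\lambda_i$ from \eqref{eq:cond};
\item[(iii)] it changes $\Sigma$ by at most $\rho\sigma^2$ in operator norm.
\end{enumerate}
The transitions may be applied in any order chosen independently of the state. The Gibbs sampler of Berger et al.\ (2020) uses types (i) and (ii). So does the ideal sampler that draws all of $U$ from its conditional posterior. Type (iii) includes Metropolis algorithms with small steps.

\begin{theorem}\label{thm:mix}
Suppose Assumption \ref{as:super} holds with $K\ge1$. There are constants $c,\rho,\eps'>0$ such that, with probability tending to one over the data, the set $\mathcal W'=\{\|\Sigma/\sigma^2-I_p\|\le\eps'\}$ has two properties. Its posterior probability is $o(1)$. Every chain of $\rho$-local transitions started from $\pi(\cdot\mid\mathcal W',\X)$ remains in $\mathcal W'$ for $e^{c\sqrt p}$ steps with probability at least $1-e^{-c\sqrt p}$.

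In particular, the total variation mixing time of every such chain is at least $e^{c\sqrt p}$.
\end{theorem}

The proof is in Appendix \ref{app:mix}. The model is correctly specified, the data are typical, and the spikes are visible in the sample spectrum. Yet the trapped chain reports no spike at all. Because the result allows exact eigenvector draws, improving the rotation step cannot remove the obstruction.

\section{Concluding remarks}\label{sec:conc}

Deleting the eigenvalue repulsion from a covariance prior gives consistent inference for fixed supercritical spikes. It does not give correct coverage, optimal detection or rapid mixing. All three failures come from the volume available to $p$ independent eigenvalues. This suggests using priors under which the dispersion of the noise eigenvalues is itself a parameter.

Some questions remain open. Theorem \ref{thm:mix} is a lower bound from an unfavorable initial distribution. We have not proved a matching upper bound, and a chain started at the sample eigenvectors may avoid this trap. Our results also assume Gaussian data, equal noise eigenvalues and a finite positive limit of $p/n$.

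\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.

Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 1382--1408.

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. \emph{Phil. Trans. R. Soc. A} 381.

Bao, Z., Ding, X., Wang, J. and Wang, K. (2022). Statistical inference for principal components of spiked covariance matrices. \emph{Ann. Statist.} 50, 1144--1169.

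Berger, J. O., Sun, D. and Song, C. (2020). Bayesian analysis of the covariance matrix of a multivariate normal distribution with a new class of priors. \emph{Ann. Statist.} 48, 2381--2403.

Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} 164, 459--552.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli} 19, 2359--2388.

Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. \emph{Adv. Math.} 222, 172--215.

Guionnet, A. and Ma\"ida, M. (2005). A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222, 435--490.

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 295--327.

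Kent, J. T., Ganeiber, A. M. and Mardia, K. V. (2018). A new unified approach for the simulation of a wide class of directional distributions. \emph{J. Comput. Graph. Statist.} 27, 291--301.

Kim, S., Lee, K., Park, S. and Lee, J. (2025). Eigenstructure inference for high-dimensional covariance with generalized shrinkage inverse-Wishart prior. arXiv:2505.20668.

Lee, K., Park, S., Kim, S. and Lee, J. (2024). Bayesian analysis of spiked covariance models: correcting eigenvalue bias and determining the number of spikes. arXiv:2412.10753.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 1617--1642.

Pillai, N. S. and Yin, J. (2014). Universality of covariance matrices. \emph{Ann. Appl. Probab.} 24, 935--1001.

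Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.

Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. \emph{Ann. Math. Statist.} 30, 877--880.

Yang, R. and Berger, J. O. (1994). Estimation of a covariance matrix using the reference prior. \emph{Ann. Statist.} 22, 1195--1211.

Yekutieli, D., Xiang, D., Wallin, J. and Bogdan, M. (2026). Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
\par\endgroup

\appendix

\section{Dependence of the integrated likelihood on the data}

\paragraph{Conventions.}
Rescaling preserves Assumption \ref{as:prior}, so we take $\sigma^2=1$. In the formulas below, $\gamma$ stands for $p/n$. All estimates are for large $n$, and ``w.h.p.'' means with probability tending to one. Constants $c,C$ may change from line to line, but those multiplying $\delta$ do not depend on $\delta$ or $\eps$. We write $\tau$ for the normalized trace, $\ell(S)$ for the ordered spectrum, and $P_0$ for the law with covariance $I_p$. The true sample covariance is coupled to a null one by $S=\Sigma_0^{1/2}S_0\Sigma_0^{1/2}$.

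Fix $\bar\ell>\|\Sigma_0\|$ so large that $\|S\|,\|S_0\|\le\bar\ell/2$ with probability $1-e^{-cp}$. In \eqref{eq:cond}, $u_i^\top Su_i$ is then bounded above. It is also bounded below w.h.p.\ if $\lim p/n<1$. The polynomial bound on $g$ therefore gives constants $C_0>\bar\ell+2$ and $0\le c_0<1/2$ such that all $\lambda_i$ lie in $[c_0,C_0]$ with conditional probability $1-e^{-cn}$, uniformly in $U$. We can take $c_0>0$ if $\lim p/n<1$. From now on $g$ is set to zero outside $[c_0,C_0]$, which changes the posterior by at most $e^{-cn}$. Both $g(\lambda)$ and $g(\lambda)\lambda^{-K/2}$ are now bounded, and Appendix \ref{app:null} applies to either.

For a vector $\lambda$ of any length, put
\[
x_i=\lambda_i-1,\quad b_i=b(x_i)=\frac{x_i}{1+x_i},\quad m=\sum x_i,\quad R=\sum x_i^2,\quad Q=\sum x_i^4 .
\]
For $S$ of size $d$ and $\lambda$ of length $d$, define
\[
F(S;\lambda)=\prod_i\lambda_i^{-n/2}\int\exp\Big\{\frac n2\tr(U\diag(b)U^\top S)\Big\}dU .
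\]
When $d=p$, this is the likelihood ratio of the Haar mixture with spectrum $\lambda$ against $P_0$. The posterior density of $\lambda$ is proportional to $F(S;\lambda)\prod g(\lambda_i)$. Finally, let
\[
J(S)=\tr S^2-2(1+\gamma)\tr S,\qquad R_*=ps_n=\gamma\sqrt{2p},\qquad t_*=\frac{R_*}{4\gamma^2}.
\]

\begin{lemma}\label{lem:grad}
There is $\eps_0\in(0,1/4)$ such that, if $p/2\le d\le p$, $\|S\|\le\bar\ell$ and $\max|x_i|\le\eps_0$, then
\[
\Big\|\nabla_S\log F(S;\lambda)-\frac{R}{4\gamma^2}\nabla J(S)\Big\|
\le C\Big\{|m|+\sqrt{RQ}+R|\tau(S)-1|+\frac{R(p-d+1)}p\Big\}.
\]
\end{lemma}

\begin{proof}
Take $S$ diagonal. Let $\bar b$ be the mean of the $b_i$, and put $B=U\diag(b_i-\bar b)U^\top$, $s=\tau(B^2)$ and $q=\tau(B^4)$. Expectations refer to the law on $SO(d)$ with density proportional to $\exp\{n\tr(BS)/2\}$. The required gradient is $(n/2)(\bar bI+\E B)$, and $\E B$ is diagonal by sign symmetry.

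In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$. The Hessian of the log density has norm at most $2n\|B\|\|S\|$. For small $\eps_0$, the Bakry--\'Emery criterion (Anderson et al., 2010, Section 4.4) gives
\[
\operatorname{Var}f\le (C/d)\,\E|\nabla f|^2 .
\]
Both $U_{ia}$ and $u_a^\top SBe_i$ have mean zero, since we may change the signs of $u_a$ and one other column. Hence
\[
\E U_{ia}^2\le C/d,\qquad \E(u_a^\top SBe_i)^2\le(C/d)\,\E(|Be_i|^2+|BSu_a|^2).
\]
The first inequality bounds $\E|Be_i|^2$ and $\E|B^2e_i|^2$. Multiply the second by $(b_a-\bar b)^2$, sum over $a$, and use $\|BSB\|_F^2\le\bar\ell^2dq$ and $s^2\le q$. We obtain
\begin{equation}\label{eq:deloc}
\E|Be_i|^2\le Cs,\qquad \E|B^2e_i|^2+\E|BSBe_i|^2\le Cq,\qquad \operatorname{Var}B_{ii}\le Cs/d .
\end{equation}

Integrate $(B^l)_{ij}$ by parts along rotations of the $(i,j)$ plane. Do the same for $B_{ij}B_{ik}$ in the $(j,k)$ plane, where $j,k\ne i$. This gives
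\begin{align}
\E\{(B^l)_{ii}-(B^l)_{jj}\}&=n(\ell_i-\ell_j)\E\{B_{ij}(B^l)_{ij}\},\label{eq:w1}\\
\E(B_{ij}^2-B_{ik}^2)&=n(\ell_j-\ell_k)\E(B_{ij}B_{jk}B_{ki}).\label{eq:w2}
\end{align}
Let $v=Be_i-B_{ii}e_i$. Averaging \eqref{eq:w1} over $j$ with $l=1$ yields
\[
\E B_{ii}=(n/d)\,\E(\ell_i|v|^2-v^\top Sv)=O(s).
\]
With $l=2$, it yields $\E(B^2)_{ii}=s+O(\sqrt{sq})$ by \eqref{eq:deloc}. Thus $\E|v|^2=s+O(\sqrt{sq}+s/d)$. Multiplying \eqref{eq:w2} by $\ell_j$ and summing gives
\[
(d-1)\E v^\top Sv-(\tr S-\ell_i)\E|v|^2=n\E(v^\top S^2Bv-v^\top SBSv).
\]
The right side is $O(n\sqrt{sq})$, by \eqref{eq:deloc} and $|B_{ii}||Be_i|\le|B^2e_i|$. Therefore
\[
\E B_{ii}=(n/d)\,s\,\{\ell_i-\tau(S)\}+O(\sqrt{sq}+s/d).
\]
It remains to substitute $d\bar b=m-R+O(\sqrt{RQ})$, $ds=R+O(|m|+\sqrt{RQ})$, $ds\le CR$, $dq\le CQ$ and $\nabla J=2\{S-(1+\gamma)I\}$.
\end{proof}

Define
\[
\cG_\delta=\{\lambda\in(0,C_0]^p:\ W_2(\mu_\Sigma,N(0,1))\le\delta,\ |m|\le\delta\sqrt p\},\qquad 0<\delta<1.
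\]
On this set,
\begin{equation}\label{eq:RQ}
|R/R_*-1|\le3\delta,\qquad Q\le C\delta^2\sqrt p .
\end{equation}
For the second bound, couple a uniformly chosen $x_i/\sqrt{s_n}$ optimally with a standard normal $Z$, and use $x_i^4\le16s_n^2Z^4+4C_0^2(x_i-\sqrt{s_n}Z)^2$.

Call a vector of length $p-o(p)$ \emph{$\delta$-regular} if $\max|x_i|\le\eps_0$ and $|R-R_*|+|m|+\sqrt{RQ}\le C\delta\sqrt p$. Let $\lambda$ be such a vector, and let $S,S'$ have norms at most $\bar\ell$ and normalized traces $1+o(1)$. Integrating Lemma \ref{lem:grad} between their ordered spectra gives
\begin{equation}\label{eq:lip}
\Big|\log\frac{F(S;\lambda)}{F(S';\lambda)}-t_*\{J(S)-J(S')\}\Big|\le C\delta\sqrt p\,\|\ell(S)-\ell(S')\|_1 .
\end{equation}

\section{The posterior under pure noise}\label{app:null}

Put $\eta=p^{-1/10}$ and $N_a=\sum_{j\le a}(X_jX_j^\top-I)$. Define
\begin{gather*}
T=\frac2{n^2}\sum_{a=1}^n\tr\{(X_aX_a^\top-I)N_{a-1}\},\\
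\cA=\big\{\|S\|\le\bar\ell,\ |\tr N_a|\le\eta n^2,\ |\|N_a\|_F^2-ap^2|\le\eta n^3\text{ for all }a\le n\big\}.
\end{gather*}
Both are rotation invariant. On $\cA$ we have $\tau(S)=1+o(1)$ and $\tau(S^2)=1+\gamma+o(1)$.

Under $P_0$, $\E\|N_a\|_F^2=ap(p+1)$. On $\{\|S\|\le\bar\ell\}$, the functions $\tr N_a$ and $\|N_a\|_F^2$ are Lipschitz in the data, with constants $Cn$ and $Cn^2$. Gaussian concentration gives $P_0(\cA^c)\le e^{-cp}$. The same holds under $P_\Sigma$ when $\|\Sigma-I\|\le p^{-1/5}$, because multiplying the observations by $\Sigma^{1/2}$ changes each $N_a$ by $O(np^{-1/5})$ in operator norm.

\begin{lemma}\label{lem:mgf}
If $\|\Sigma\|\le C_0$ and $|\alpha|+|\beta|\le cn$, then
\begin{multline*}
\log\E_\Sigma\big[1_{\cA}\exp\{\alpha(T-(1-1/n)R)+\beta(\tr(S-I)-m)\}\big]\\
\le2\gamma^2\alpha^2+\gamma\beta^2+C(\alpha^2+\beta^2)\big\{\eta+\sqrt{R/p}+(|\alpha|+|\beta|)/n\big\}.
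\end{multline*}
\end{lemma}

\begin{proof}
The exponent equals $\sum_a\tr\{(X_aX_a^\top-\Sigma)M_a\}$, where
\[
M_a=2\alpha n^{-2}\{N_{a-1}+(n-a)(\Sigma-I)\}+\beta n^{-1}I
\]
is predictable. Set $M_a$ to zero whenever $\|N_{a-1}\|>n\bar\ell$ or $N_{a-1}$ violates a bound in $\cA$. This changes nothing on $\cA$, and ensures $\|M_a\|\le C(|\alpha|+|\beta|)/n$.

The conditional log moment generating function of the $a$th term is at most
\[
\frac{\tr(M_a\Sigma M_a\Sigma)}{1-2C_0\|M_a\|}
\le\frac{\|M_a\|_F^2+C\|M_a\|^2\sqrt{pR}}{1-2C_0\|M_a\|}.
\]
The bounds in $\cA$ and $|m|\le\sqrt{pR}$ give
\[
\|M_a\|_F^2\le4\alpha^2ap^2/n^4+\beta^2p/n^2+C(\alpha^2+\beta^2)(\eta+\sqrt{R/p})/n .
\]
Condition successively and sum over $a$.
\end{proof}

Let $\cT=\cA\cap\{|T|\le\eta\sqrt p,\ |\tr(S-I)|\le\eta\sqrt p\}$. Lemma \ref{lem:mgf} gives $P_0(\cT^c)\le e^{-cp^{4/5}}$. For fixed $M$, it also gives
\begin{align}
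P_\Sigma(\cT)&\le\exp\{-R^2/(8\gamma^2)-m^2/(8\gamma)+o(p)\} &&\text{if }R\le M\sqrt p,\label{eq:test1}\\
P_\Sigma(\cT)&\le\exp(-cR^2)&&\text{if }R\ge\sqrt p.\label{eq:test2}
\end{align}
For \eqref{eq:test1}, take $\alpha=-R/(4\gamma^2)$ and $\beta=-m/(2\gamma)$. For \eqref{eq:test2}, take $\alpha=-cR$ with $c$ small and $\beta=0$.

The next lemma shows that the constant $1/(8\gamma^2)$ is exact. Let $V_*$ be the volume of the ball $\{R\le R_*\}$ in $\mathbb R^p$. Note that $R_*^2/(8\gamma^2)=p/4$ and $t_*R_*=p/2$.

\begin{lemma}\label{lem:evid}
With $P_0$-probability at least $1-e^{-cp^{4/5}}$,
\[
\int F(S;\lambda)\prod_ig(\lambda_i)\,d\lambda\ge g(1)^pV_*\,e^{-p/4-o(p)} .
\]
\end{lemma}

\begin{proof}
Concentration on the sphere shows that
\[
\mathcal C=\{R_*-1\le R\le R_*,\ \max|x_i|\le p^{-1/4}\log p,\ |m|\le p^{1/4}\log p\}
\]
has volume $(1-o(1))V_*$. On $\mathcal C$ we have $\prod g(\lambda_i)=g(1)^pe^{o(p)}$. Let $\bar F$ be the uniform average of $F(S;\lambda)$ over $\mathcal C$, and let $d\bar P=\bar F\,dP_0$. It suffices to prove $\log\bar F\ge-p/4-o(p)$.

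Put $\tilde J=J(S)+(1+\gamma)p$. Expanding $\|N_n\|_F^2$ gives
\begin{equation}\label{eq:JT}
\tilde J=T-\gamma-\frac2n\tr(S-I)+\frac1{n^2}\sum_a(|X_a|^2-p)^2 .
\end{equation}
Consider data with $\|S\|\le\bar\ell$ and $|\tr(S-I)|\le\eta\sqrt p$. For two such data sets, $\|\ell(S)-\ell(S')\|_1\le C\|\X-\X'\|_F$. The gradient of $\log\bar F$ is a convex combination of gradients of $\log F$. By Lemma \ref{lem:grad}, $\log\bar F-t_*\tilde J$ is therefore Lipschitz on this set, with constant $Cp^{1/4}\log p$.

Extend it to all data with the same constant, and write the extension as $c_n+\chi$, where $\E_0\chi=0$. Gaussian concentration gives
\[
P_0(|\chi|>p^{4/5})+\E_0[e^\chi;\chi>p^{4/5}]\le e^{-p}.
\]
Now let
\[
\mathcal E=\cA\cap\{|T-R_*|\le\eta\sqrt p,\ |\tr(S-I)|\le\eta\sqrt p,\ \tilde J\le R_*+2\eta\sqrt p\}.
\]
The last term of \eqref{eq:JT} has bounded mean under $\bar P$, so Lemma \ref{lem:mgf} implies $\bar P(\mathcal E)\to1$. With $\Sigma=I$, $\alpha=t_*$ and $\beta=0$, the same lemma gives $P_0(\mathcal E)\le e^{-p/4+o(p)}$. Thus
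\[
\tfrac12\le\E_0[\bar F1_{\mathcal E}]\le e^{c_n+p/2+o(p)}\E_0[e^\chi1_{\mathcal E}]\le e^{c_n+p/4+o(p)},
\]
and $c_n\ge-p/4-o(p)$. On $\cT$, \eqref{eq:JT} gives $t_*\tilde J\ge-o(p)$. The claim follows on $\cT\cap\{|\chi|\le p^{4/5}\}$.
\end{proof}

\begin{lemma}\label{lem:cloud}
For every $\delta,M_1>0$ there are $c,M>0$ such that, with $P_0$-probability at least $1-e^{-cp^{4/5}}$,
\[
\pi(\cG_\delta^c\mid\X)\le e^{-cp},\qquad\pi(R>M\sqrt p\mid\X)\le e^{-M_1p}.
\]
In particular, Theorem \ref{thm:cloud} holds for $K=0$.
\end{lemma}

\begin{proof}
For every Borel set $\mathcal D$,
\begin{equation}\label{eq:first}
\E_0\Big[1_{\cT}\int_{\mathcal D}F(S;\lambda)\prod g(\lambda_i)\,d\lambda\Big]
=\int_{\mathcal D}P_{\diag(\lambda)}(\cT)\prod g(\lambda_i)\,d\lambda .
\end{equation}
Also $\prod g(\lambda_i)\le g(1)^pe^{C\sqrt{pR}}$. In polar coordinates,
\[
\int_{\mathbb R^p}e^{-R^2/(8\gamma^2)}dx=V_*(4/p)^{p/4}\Gamma(p/4+1)=V_*e^{-p/4+o(p)}.
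\]
Under the normalized density, $R^2/(8\gamma^2)$ is gamma with shape $p/4$. The direction of $x$ is independently that of a standard Gaussian vector $Z$. Both $R/R_*$ and $|Z|^2/p$ concentrate exponentially at one. The $W_2$ distance from the empirical law of $Z$ to $N(0,1)$ has mean $o(1)$ and is $p^{-1/2}$-Lipschitz in $Z$. Consequently $W_2(\mu_\Sigma,N(0,1))>\delta$ has probability at most $e^{-cp}$ under this density.

By \eqref{eq:test1}, the right side of \eqref{eq:first} is at most $g(1)^pV_*e^{-p/4-cp}$ for $\mathcal D=\cG_\delta^c\cap\{R\le M\sqrt p\}$. By \eqref{eq:test2}, it is at most $g(1)^pV_*e^{Cp-cM^2p}$ for $\mathcal D=\{R>M\sqrt p\}$, with constants independent of $M\ge1$. Take $M$ large, and apply Markov's inequality and Lemma \ref{lem:evid}.
\end{proof}

We now pass from the scale $p$ to the scale $\sqrt p$. Let $\Lambda=(\lambda_1,\ldots,\lambda_r)\in(0,C_0]^r$. Let $V=(v_1,\ldots,v_r)$ be a uniform orthonormal frame, and let $S_V$ be the compression of $S$ to its orthogonal complement. Define
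\begin{gather*}
L_V(\Lambda)=\prod_{i\le r}\lambda_i^{-n/2}e^{nb_iv_i^\top Sv_i/2},\qquad L(\Lambda)=\E_VL_V(\Lambda),\\
h(V)=J(S_V)-J(S)=\|V^\top SV\|_F^2-2\tr(V^\top S^2V)+2(1+\gamma)\tr(V^\top SV),\\
H(\Lambda)=\E_V\big[L_V(\Lambda)e^{t_*(h(V)-r)}\big].
\end{gather*}
Fix $\eps\le\eps_0$ and $\delta\le\eps^3$. From $\lambda\in\cG_\delta$, select the largest coordinate and every coordinate with $|x_i|>\eps$. Call the selected list $\Lambda(\lambda)$ and its length $r$. By \eqref{eq:RQ}, $r\le C\sqrt p$, and the selected coordinates satisfy $\sum|x_i|\le C+Q/\eps^3\le C\delta\sqrt p$. The remaining vector $\lambda'$ is therefore $\delta$-regular.

\begin{lemma}\label{lem:cav}
Uniformly in $r\le C\sqrt p$ and $\Lambda\in(0,C_0]^r$,
\begin{equation}\label{eq:EH}
\E_0[1_{\cA}H(\Lambda)]\le\exp\{-t_*R(\Lambda)+o(r\sqrt p)\}.
\end{equation}
On $\cA$ we have $H(1)=e^{o(\sqrt p)}$. Moreover, on $\cA$, for $0\le y\le C_0-2$ and every permutation-invariant Borel set $\mathcal D\subset(0,C_0]^r$,
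\begin{equation}\label{eq:cav}
\pi(\lambda\in\cG_\delta,\ \Lambda(\lambda)\in\mathcal D\mid\X)\le\frac{e^{Cr\delta\sqrt p}}{H(1+y)}\int_{\mathcal D}H(\Lambda)\,d\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:EH} is the expectation of $1_{\cA}e^{t_*(h-r)}$ under covariance $\diag(\Lambda,I)$, with $V$ the first $r$ coordinate vectors. Write the first $r$ columns of the $n\times p$ data matrix as $\sqrt{\lambda_i}z_i$, and the other columns as $Y$. Put $G=YY^\top/n$. Then
\begin{equation}\label{eq:h}
h=-\sum_{i,j\le r}S_{ij}^2-2\sum_{i\le r<j}S_{ij}^2+2(1+\gamma)\sum_{i\le r}S_{ii}.
\end{equation}
Using $-S_{ii}^2\le\lambda_i^2-2\lambda_iS_{ii}$, we get
\[
h\le\sum_{i\le r}\Big[\lambda_i^2+\frac{2\lambda_i}n z_i^\top\{(1+\gamma-\lambda_i)I-G\}z_i\Big].
\]
The event $\cA$ implies $\|G\|\le\bar\ell$ and $\tr G/n=\gamma+o(1)$. Given such a $G$, the summands are independent with means $1-x_i^2+o(1)$. Their centered log moment generating functions at $t_*$ are $O(t_*^2/n)=O(1)$. This proves \eqref{eq:EH}.

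Now work on $\cA$. Here $\E_Vh=r(1+o(1))$, and $h$ is $C\sqrt r$-Lipschitz in $V$. Jensen's inequality and concentration on $SO(p)$ give $H(1_r)=e^{o(r\sqrt p)}$, where $1_r=(1,\ldots,1)$.

Conditioning on $r$ eigenvectors gives
\[
F(S;\Lambda,\lambda')=\E_V[L_V(\Lambda)F(S_V;\lambda')].
\]
By interlacing, any two compressions have spectra within $\ell^1$ distance $r\bar\ell$. For $\delta$-regular $\lambda'$, \eqref{eq:lip} therefore shows that $\log F(S_V;\lambda')-t_*h(V)$ oscillates by at most $Cr\delta\sqrt p$ as $V$ varies. Comparing $\Lambda$ with $1_r$ yields
\begin{equation}\label{eq:fact}
F(S;\Lambda,\lambda')=F(S;1_r,\lambda')\,H(\Lambda)\,e^{O(r\delta\sqrt p)}.
\end{equation}
Apply \eqref{eq:fact} again, to the single coordinate $1+y$ and the regular vector $(1_{r-1},\lambda')$. Increasing a coordinate $\lambda_i\ge1$ by at most $1/n$ changes $\log F$ by $O(1)$. Hence
\[
F(S;\Lambda,\lambda')\le e^{Cr\delta\sqrt p}\,\frac{H(\Lambda)}{H(1+y)}\,F(S;\Lambda^\circ,\lambda')
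\]
for every $\Lambda^\circ\in(1+y,1_{r-1})+[0,1/n]^r$. Integrate over $\Lambda$, $\Lambda^\circ$ and $\lambda'$, and divide by the marginal likelihood. The choice of the selected indices and the prior mass of the cube cost at most $(Cnp)^r$, which is absorbed in the exponential.
\end{proof}

Let $\nu_\eps=\#\{i:|x_i|>\eps\}$. If $\nu_\eps=\nu\ge1$, then $r\le\nu+1$ and $R(\Lambda)\ge\nu\eps^2$. Use Lemma \ref{lem:cav} with $y=0$, Markov's inequality and a union bound over $\nu$. For each $\eps\le\eps_0$ and every sufficiently small $\delta$, w.h.p.\ under $P_0$,
\begin{equation}\label{eq:count}
\pi(\cG_\delta,\ \nu_\eps=\nu\mid\X)\le e^{-t_*\eps^2\nu/2}\qquad\text{for all }\nu\ge1 .
\end{equation}

\section{Proof of Theorem \ref{thm:bvm} and Corollary \ref{cor:cover}}\label{app:bvm}

We begin with two elementary formulas. For $u$ uniform on the unit sphere of $\mathbb R^d$ and $A$ positive definite,
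\begin{equation}\label{eq:acg}
\E e^{-nu^\top Au/2}\le\{d/(en)\}^{d/2}(\det A)^{-1/2}.
\end{equation}
This follows from $e^{-ny/2}\le\{d/(eny)\}^{d/2}$ and $\E(u^\top Au)^{-d/2}=(\det A)^{-1/2}$. It is the envelope used by Kent et al.\ (2018).

Let $\mathrm{MP}$ be the Marchenko--Pastur law with ratio $\gamma$, including any atom at zero. For $x>0$ and $z\ge(1+\sqrt\gamma)^2$, set
\[
2\varphi(x,z)=-\log(1+x)+b(x)z+\gamma\log\frac{\gamma}{e\,b(x)}-\gamma\int\log(z-y)\,\mathrm{MP}(dy).
\]
The Marchenko--Pastur equation says that $\gamma\int\{\psi(\vartheta)-y\}^{-1}\mathrm{MP}(dy)=b(\vartheta)$ for $0<\vartheta\le\sqrt\gamma$. Both partial derivatives of $\varphi$ thus vanish at $(\vartheta,\psi(\vartheta))$. Letting $\vartheta\to0$ shows that $\varphi(\vartheta,\psi(\vartheta))=0$, and so
\begin{equation}\label{eq:phi}
\varphi(x,\psi(\vartheta))=\int_\vartheta^x\frac{\psi(\vartheta)-\psi(y)}{2(1+y)^2}\,dy .
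\end{equation}
Note also that $\psi(\gamma/\theta)=\psi(\theta)$.

The next lemma removes one sample eigenvalue and one population eigenvalue together.

\begin{lemma}\label{lem:peel}
Let $S=\diag(\ell,S^-)$ have size $d+1$, with $A=\ell I-S^-$ positive definite. Let $\lambda=(\lambda_1,\lambda^-)$ with $\lambda_1>\max\lambda^-$, and put $D=F(S;\lambda)/F(S^-;\lambda^-)$. Draw $B=U\diag(b_2,\ldots,b_{d+1})U^\top$ with Haar density proportional to $e^{n\tr(BS^-)/2}$, and let $M=A^{1/2}(b_1I-B)A^{1/2}$. Then
\begin{align}
D&=\lambda_1^{-n/2}e^{nb_1\ell/2}\,\E e^{-nv^\top Mv/2}\label{eq:p1}\\
&=a_d\,\lambda_1^{-n/2}e^{nb_1\ell/2}(\det A)^{-1/2}\prod_{j>1}(b_1-b_j)^{-1/2}\,\varrho .\label{eq:p2}
\end{align}
Here $v$ consists of the last $d$ coordinates of an independent uniform unit vector in $\mathbb R^{d+1}$, and
\[
a_d=\frac{\Gamma((d+1)/2)}{\sqrt\pi}\Big(\frac2n\Big)^{d/2}\asymp\Big(\frac d{en}\Big)^{d/2},\qquad
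\varrho=\E[(1-|w|^2)^{-1/2};|w|<1],
\]
where $w\mid B\sim N(0,(nM)^{-1})$.
\end{lemma}

\begin{proof}
Condition on the eigenvector $u$ of $\lambda_1$, and put $y=A^{1/2}v$. Then $u^\top Su=\ell-|y|^2$. The compression of $\ell I-S$ to $u^\perp$ has the spectrum of $A^{1/2}(I-vv^\top)A^{1/2}$, since these matrices are products of the same two factors in opposite orders. Thus $S_u$ has the spectrum of $S^-+yy^\top$. Since
\[
F(S^-+yy^\top;\lambda^-)=F(S^-;\lambda^-)\,\E_B e^{ny^\top By/2},
\]
we obtain \eqref{eq:p1}. The density of $v$ is $\Gamma((d+1)/2)\pi^{-(d+1)/2}(1-|v|^2)^{-1/2}$, which gives \eqref{eq:p2}.
\end{proof}

Applying \eqref{eq:acg} to $\diag(0,M)+\zeta I$ shows that, for $d\asymp n$ and $\zeta>0$,
\begin{equation}\label{eq:p3}
D\le Ca_d\,\lambda_1^{-n/2}e^{n(b_1\ell+\zeta)/2}\zeta^{-1/2}\,\E\det(M+\zeta I)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bvm}]
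Label the $K$ largest eigenvalues $\lambda_1>\cdots>\lambda_K$, and call the rest $\lambda'$. Apply Lemma \ref{lem:peel} $K$ times, writing $D_k,A_k,M_k,\varrho_k$ for the quantities at step $k$. On the region compatible with this ordering,
\begin{equation}\label{eq:red}
\pi(d\lambda\mid\X)\propto\pi'(d\lambda')\prod_{k\le K}g(\lambda_k)D_k\,d\lambda_k .
\end{equation}
Here $\pi'$ is exactly the posterior for $n-K$ observations in dimension $p-K$, with scatter matrix $n\diag(\ell_{K+1},\ldots,\ell_p)$ and prior function $g(\lambda)\lambda^{-K/2}$.

Let $\eps$ be small and put $\mathcal B=\{|x_k-\theta_k|\le\eps,\ k\le K\}$. Suppose $(x_k)_{k\le K}\in\mathcal B$ and $\nu_\eps(\lambda')=0$. By (F1), uniformly in the matrices $B$,
\[
\|M_k^{-1}\|\le C,\qquad n^{-1}\tr M_k^{-1}=q_k+O(\eps)+o(1),\qquad q_k=\frac{b(\gamma/\theta_k)}{b(\theta_k)}<1 .
\]
Thus $|w|^2$ concentrates exponentially near $q_k$. It is a $\chi^2_{p-k}$ variable times an independent positive variable, so its logarithm has density at most $C\sqrt p$. Hence $\E[(1-|w|^2)^{-3/4};|w|<1]\le C\sqrt p$. H\"older's inequality now gives
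\begin{equation}\label{eq:rho}
\varrho_k=(1-q_k)^{-1/2}+O(\eps)+o(1).
\end{equation}

\emph{Step 1: the null results apply to $\pi'$.}
Under $P_0$, the nonzero sample eigenvalues have density proportional to
\[
\prod_{i<j}(\ell_i-\ell_j)\prod_i\ell_i^{(|n-p|-1)/2}e^{-n\ell_i/2}.
\]
The true density is this expression times $\prod_kD_k$, evaluated at the true spectrum. Condition on $\ell_1,\ldots,\ell_K$ near their limits. Let $P'$ be the law of the spectrum of $W/n$, where $W$ is standard Wishart with dimension $p-K$ and $n-K$ degrees of freedom. By \eqref{eq:p2}, the remaining eigenvalues have $P'$-density proportional to
\[
1\{\ell_{K+1}<\ell_K\}\,e^Y\prod_k\varrho_k,\qquad Y=\tfrac12\sum_{k\le K<j}\log(\ell_k-\ell_j).
\]
Let $\mathcal E_0$ be the event that their maximum and their empirical law are sufficiently close to the limits in (F1). It holds w.h.p.\ under both laws. On $\mathcal E_0$, the $\varrho_k$ are bounded above and below. Also $Y$ agrees there with an $O(1)$-Lipschitz function of the Gaussian matrix defining $W$. Gaussian concentration and the Cauchy--Schwarz inequality give
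\[
P(\mathcal E\cap\mathcal E_0\mid\ell_1,\ldots,\ell_K)\le C\,\frac{\E'[e^Y;\mathcal E\cap\mathcal E_0]}{\E'[e^Y;\mathcal E_0]}\le CP'(\mathcal E)^{1/2}
\]
for every event $\mathcal E$ determined by these eigenvalues. The bounds in Lemma \ref{lem:cloud} and \eqref{eq:count} therefore hold for $\pi'$ w.h.p.

\emph{Step 2: the normalizing constant.}
For a $\delta$-regular vector with $\max|x_j|\le\eps$, and for $x$ near $\theta_k$, Taylor expansion gives
\begin{equation}\label{eq:tay}
-\frac12\sum_j\log\Big(1-\frac{b_j}{b(x)}\Big)=\frac{R_*}4(x^{-2}-1)+O(\delta\sqrt p).
\end{equation}
Here we used $\sum b_j=-R_*+O(\delta\sqrt p)$, $\sum b_j^2=R_*+O(\delta\sqrt p)$ and $\sum|b_j|^3=O(\delta\sqrt p)$. Define
\[
f_k(x)=a_{p-k}(1+x)^{-n/2}e^{nb(x)\ell_k/2}\det\{b(x)A_k\}^{-1/2}e^{R_*(x^{-2}-1)/4}
\]
and $I_n=\int_{\mathcal B}\prod_kf_k(x_k)\,dx$. Step 1, \eqref{eq:p2}, \eqref{eq:rho} and \eqref{eq:tay} show that the right side of \eqref{eq:red} has mass at least $e^{-C\delta\sqrt p}I_n$. Moreover,
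\[
\log I_n=n\sum_k\varphi_k^*+o(n),\qquad\varphi_k^*=\varphi(\theta_k,\psi(\theta_k))>0 .
\]

\emph{Step 3: localization.}
By \eqref{eq:p1}, $D_k\le\lambda_k^{-n/2}e^{nb_k\ell_k/2}\le e^{Cn}$. The second bound in Lemma \ref{lem:cloud} thus allows us to assume $R(\lambda')=O(\sqrt p)$. The ordering then forces $x_k\ge-o(1)$. For $x_k$ near zero, the same bound on $D_k$ is exponentially smaller than $e^{n\varphi_k^*}$.

For $x_k$ bounded away from zero, use \eqref{eq:p3} with $\zeta=b_k(z-\ell_k)$, where $z$ exceeds $\psi(\theta_k)$ by a fixed amount. The positive part $B_+$ has trace $o(p)$, and
\[
M_k\succeq A_k^{1/2}(b_kI-B_+)A_k^{1/2}\succeq0 .
\]
Hence $\log\det(M_k+\zeta I)\ge\log\det(b_kA_k+\zeta I)-o(p)$, and $\log D_k\le n\varphi(x_k,z)+o(n)$. This is uniform on compact ranges of $(x_k,z)$. Take $z=\psi(x_k)$ for $x_k<\gamma/\theta_k$, and let $z$ decrease to $\psi(\theta_k)$ otherwise. By \eqref{eq:phi}, the resulting bound is zero up to $\gamma/\theta_k$, increases to $\varphi_k^*$ at $\theta_k$, and decreases afterwards. It follows that the region outside $\mathcal B$ and the region $\lambda'\notin\cG_\delta$ have mass at most $e^{-cn}I_n$.

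Finally, suppose $(x_k)\in\mathcal B$, $\lambda'\in\cG_\delta$ and $\nu_\eps(\lambda')=\nu\ge1$. Use \eqref{eq:p3} with $\zeta=1/n$, together with
\[
\det(M_k+\zeta I)\ge\det A_k\prod_{j>k}(b_k-b_j+\zeta/\bar\ell).
\]
Each of the $\nu$ exceptional coordinates contributes a factor at most $C\sqrt n$ to $D_k$. The other coordinates of $\lambda'$ are covered by \eqref{eq:tay}. Therefore
\[
\prod_kD_k\le n^{C\nu}e^{C\delta\sqrt p}\prod_kf_k(x_k).
\]
By \eqref{eq:count}, the sum over $\nu\ge1$ is negligible compared with the lower bound of Step 2, provided $\delta$ is small in terms of $\eps$.

The posterior thus concentrates on $\mathcal B\cap\{\lambda'\in\cG_\delta,\ \nu_\eps(\lambda')=0\}$. This proves the last assertion of the theorem. It also proves Theorem \ref{thm:cloud} under Assumption \ref{as:super}, because $K$ bounded coordinates move $\mu_\Sigma$ by $o(1)$ in $W_2$.

\emph{Step 4: the local limit.}
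Let $\eps$ and $\delta$ tend to zero slowly enough that Step 3 remains valid and $|\hat\theta_k-\theta_k|+n^{-1/4}\le\eps$ w.h.p. Condition on $\lambda'$ in the set just obtained. On $\mathcal B$, the factors $g(\lambda_k)$, $\varrho_k$ and $b_k-b_j$ for $k<j\le K$ are constant up to $1+o(1)$. By \eqref{eq:p2}, the conditional density is proportional to $(1+o(1))\prod_ke^{\phi_k(x_k)}$, where
\begin{align*}
\phi_k'(x)&=\frac{n(\ell_k-1-x)-\sum_{j>K}\{b(x)-b_j\}^{-1}}{2(1+x)^2}\\
&=\frac{n\{\ell_k-\psi(x)\}}{2(1+x)^2}-\frac{R_*}{2x^3}+o(\sqrt p)
\end{align*}
uniformly. In the variable $y=\sqrt n(x-\hat\theta_k)/\omega_k$, this reads
\[
\frac{d\phi_k}{dy}=-(1+o(1))y-\frac{\omega_kR_*}{2\theta_k^3\sqrt n}+o(1)=-(1+o(1))y-\Delta_k+o(1).
\]
Integration and dominated convergence give the total variation limit, uniformly in $\lambda'$. Averaging over $\lambda'$ completes the proof.
\end{proof}

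\begin{proof}[Proof of Corollary \ref{cor:cover}]
The endpoints of the credible interval are $1+\hat\theta_k+\omega_k\{-\Delta_k\pm z+o_P(1)\}/\sqrt n$. Under the posterior, $\tilde\theta_k\to\theta_k$, so $\sqrt n\{\lambda_k^{\rm adj}(\Sigma)-\lambda_k(\Sigma)\}\to\omega_k\Delta_k$. Both claims follow from (F1).
\end{proof}

\section{Proof of Theorem \ref{thm:jump}}\label{app:jump}

Write $\theta=\theta_{1,n}$ and $L_\theta=L(1+\theta)$. On rotation-invariant events, $L_\theta$ is the density of the true law with respect to $P_0$. Put
\[
a_\gamma=\frac{2}{3\gamma^{3/2}(1+\sqrt\gamma)^2},\qquad\text{so that}\qquad
a_\gamma\kappa_*^3\sqrt p\sim\frac{\sqrt p}{2\sqrt2}=t_*\gamma .
\]

\begin{lemma}\label{lem:L}
Under Assumption \ref{as:weak}, the following hold.
\begin{enumerate}
\item[(i)] If $\limsup\kappa_n\le\kappa$ with $\kappa>0$, then $\log L_\theta\le(a_\gamma\kappa^3+o_P(1))\sqrt p$. Equality holds if $\kappa_n\to\kappa$.
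\item[(ii)] For fixed $r$, $\int_{(0,C_0]^r}L(\Lambda)\,d\Lambda=O_P(L_\theta)$.
\item[(iii)] For fixed $r$ and $\eps_1>0$, the integral of $L(\Lambda)$ over $\max x_i\le\sqrt\gamma-\eps_1$ is at most $e^{o_P(\sqrt p)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $n\times n$ Gram matrix is a positive rank-one perturbation of the null one, increasing in $\theta$. Hence $\ell_j(S)\ge\ell_j(S_0)\ge\ell_{j+1}(S)$. The Kolmogorov bound in (F2) then holds for $S$ and for its compressions of bounded codimension.

Suppose $x>0$ is bounded, $z-\ell_1\ge cp^{-1/3}$ and $b(x)z\asymp1$. Apply \eqref{eq:acg} to $b(x)(zI-\tilde S)$, where $\tilde S$ is $S$ or any such compression. W.h.p., uniformly,
\begin{equation}\label{eq:one}
\log\E_u\big[(1+x)^{-n/2}e^{nb(x)u^\top\tilde Su/2}\big]\le n\varphi(x,z)+o(\sqrt p).
\end{equation}

For (i), take $\kappa'>\kappa$, $\theta'=\sqrt\gamma+\kappa'p^{-1/6}$ and $z=\psi(\min\{\theta,\gamma/\theta'\})$; the case $\theta=0$ is trivial. This $z$ is admissible by (F3) and monotonicity. Near $\sqrt\gamma$,
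\[
\psi(y)-\psi(\sqrt\gamma)\sim(y-\sqrt\gamma)^2/\sqrt\gamma .
\]
Thus \eqref{eq:phi} gives $n\varphi(\theta,z)\le(a_\gamma\kappa'^3+o(1))\sqrt p$. Let $\kappa'$ decrease to $\kappa$.

If $\kappa_n\to\kappa$, then $\ell_1=\psi(\vartheta)$ with $\vartheta=\sqrt\gamma-(\kappa+o_P(1))p^{-1/6}$. Use \eqref{eq:p2} with $B=0$. By (F2),
\[
\varrho\ge1-\E|w|^2=1-b(\vartheta)/b(\theta)+o_P(p^{-1/6})\ge cp^{-1/6}\quad\text{w.h.p.}
\]
Consequently $\log L_\theta\ge n\varphi(\theta,\ell_1)-o_P(\sqrt p)=(a_\gamma\kappa^3+o_P(1))\sqrt p$.

Part (ii) follows from Markov's inequality, because $L(\Lambda)/L_\theta$ has true expectation one.

For (iii), integrate out the vectors with $x_i>0$ one at a time, conditionally on the remaining vectors. By \eqref{eq:one} with $z=\psi(x_i)$, each contributes at most $e^{o(\sqrt p)}$. The remaining factor has all $b_i\le0$, so it decreases in each $\ell_j$. It is at most its value at $S_0$, which has expectation one. Markov's inequality finishes the proof.
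\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
By Lemma \ref{lem:L}(i), there is a constant $M_0$ such that every rotation-invariant event satisfies
\begin{equation}\label{eq:transfer}
P_{\Sigma_0}(\mathcal E)\le e^{M_0\sqrt p}P_0(\mathcal E)+o(1).
\end{equation}
In particular, $\cA$ and the conclusions of Lemma \ref{lem:cloud} hold w.h.p. This proves Theorem \ref{thm:cloud} under Assumption \ref{as:weak}, and lets us work on $\cG_\delta$.

We may assume $\eps\le\eps_0$. A selected list has $R(\Lambda)\ge(r-1)\eps^2$. By \eqref{eq:EH}, Markov's inequality and \eqref{eq:transfer}, there is a fixed $r_0$ such that, for all sufficiently small $\delta$, w.h.p.,
\begin{equation}\label{eq:long}
\sum_{r_0<r\le C\sqrt p}e^{Cr\delta\sqrt p}\int_{R(\Lambda)\ge(r-1)\eps^2}H(\Lambda)\,d\Lambda\le e^{-\sqrt p}.
\end{equation}

For $r\le r_0$ and $\zeta>0$, put
\[
L^\sharp(\Lambda)=\E_V\big[L_V(\Lambda);\ |h(V)-r+R(\Lambda)|>\zeta\big].
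\]
Under covariance $\diag(\Lambda,I)$, the leading $r\times r$ block of $S$ concentrates exponentially at $\diag(\Lambda)$. Likewise, $\sum_{j>r}S_{ij}^2$ concentrates exponentially at $\gamma\lambda_i$. Formula \eqref{eq:h} therefore gives $\E_0L^\sharp(\Lambda)\le e^{-cp}$, uniformly in $\Lambda$. By \eqref{eq:transfer}, both $\int L^\sharp$ and $L^\sharp(1+\theta)$ are at most $e^{-cp/2}$ w.h.p. On $\cA$,
\begin{equation}\label{eq:sand}
e^{-t_*(R(\Lambda)+\zeta)}(L-L^\sharp)\le H\le e^{-t_*(R(\Lambda)-\zeta)}L+e^{C\sqrt p}L^\sharp .
\end{equation}
In the rest of the proof we omit factors $e^{C(\delta+\zeta)\sqrt p+o(\sqrt p)}$. They are harmless because $\delta$ and $\zeta$ are chosen last.

For (a), choose a positive $\kappa$ with $\limsup\kappa_n\le\kappa<\kappa_*$. Use \eqref{eq:cav} with $y=0$, and discard $r>r_0$ by \eqref{eq:long}. The event $\|\Sigma-I\|>\eps$ forces $R(\Lambda)>\eps^2$. By \eqref{eq:sand} and Lemma \ref{lem:L}(iii), lists with $\max x_i\le\sqrt\gamma-\eps_1$ contribute at most $e^{-t_*\eps^2}$. By Lemma \ref{lem:L}(i) and (ii), the other lists contribute at most
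\[
\exp\{a_\gamma\kappa^3\sqrt p-t_*(\sqrt\gamma-\eps_1)^2\}.
\]
For small $\eps_1$, both bounds are at most $e^{-c\sqrt p}$.

For (b), \eqref{eq:sand} and Lemma \ref{lem:L}(i) give $H(1+\theta)\ge L_\theta e^{-t_*\gamma}\ge e^{c\sqrt p}$. Use \eqref{eq:cav} with $y=\theta$, and again discard $r>r_0$. By Lemma \ref{lem:L}(iii), lists with $\max x_i\le\sqrt\gamma-\eps/2$ contribute at most $e^{-c\sqrt p}$. By Lemma \ref{lem:L}(ii), lists with $\max x_i\ge\sqrt\gamma+\eps/2$ contribute at most
\[
\exp[-t_*\{(\sqrt\gamma+\eps/2)^2-\gamma\}].
\]
The selected list always contains $\lambda_1(\Sigma)$, so (b) follows.
\end{proof}

\section{Proof of Theorem \ref{thm:mix}}\label{app:mix}

Fix $\eps=\min\{\eps_0,\theta_1/2\}$ and put $\mathcal W=\{\max|x_i|\le\eps\}$. For $0<\eps'<\eps/2$, let $\mathcal W'=\{\max|x_i|\le\eps'\}$. We first show that $\mathcal W\setminus\mathcal W'$ is a barrier.

\begin{lemma}\label{lem:well}
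For each such $\eps'$ there is $c>0$ such that, w.h.p.,
\[
\pi(\mathcal W\setminus\mathcal W'\mid\X)\le e^{-c\sqrt p}\,\pi(\mathcal W'\mid\X).
\]
\end{lemma}

\begin{proof}
Let $\pi_0$ be the posterior of $\lambda$ computed from $S_0$. The actual posterior of $\lambda$ is proportional to $e^{\chi(\lambda)}\pi_0(d\lambda)$, where
\[
\chi(\lambda)=\log F(S;\lambda)-\log F(S_0;\lambda).
\]
The matrix $S-S_0$ has rank at most $2K$ and bounded norm, so $\|\ell(S)-\ell(S_0)\|_1\le C$.

On $\mathcal W$, Lemma \ref{lem:grad} gives $|\chi|\le C(R+|m|)$. This is always $O(p)$, and is $o(p)$ when $R\le M\sqrt p$. The two bounds of Lemma \ref{lem:cloud} therefore imply
\[
\int_{\mathcal W\setminus\cG_\delta}e^\chi\,d\pi_0\le e^{-cp}.
\]
On $\mathcal W\cap\cG_\delta$, \eqref{eq:lip} gives
\[
\chi=t_*\{J(S)-J(S_0)\}+O(\delta\sqrt p).
\]
The first term is $O(\sqrt p)$ and does not depend on $\lambda$. Lemma \ref{lem:cloud} and \eqref{eq:count}, applied with $\eps'$, give $\pi_0(\cG_\delta\cap\mathcal W')\ge1/2$ and $\pi_0(\cG_\delta\setminus\mathcal W')\le2e^{-t_*\eps'^2/2}$. The required ratio is thus at most
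\[
4\exp\{C\delta\sqrt p-t_*\eps'^2/2\}+e^{-cp/2}.
\]
Choose $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
Theorem \ref{thm:bvm} gives $\pi(\mathcal W'\mid\X)\to0$. We return to the untruncated prior, which does not affect ratios of posterior probabilities inside $\mathcal W$. Set $\rho=\eps/2$.

We claim that, for small $\eps'$, a $\rho$-local transition started from $\pi(\cdot\mid\mathcal W',\X)$ leaves $\mathcal W$ with probability at most $e^{-cp}$. Transitions of types (i) and (iii) cannot leave it. For type (ii), fix $\lambda\in\mathcal W'$. The conditional density of $u_i$ relative to the uniform law is proportional to
\[
e^{nb_iu^\top Su/2}F(S_u;\lambda_{-i}).
\]
Each derivative of $\log F$ in a sample eigenvalue is at most $n\max|b_j|/2$ in absolute value. By interlacing, the logarithm of this density oscillates by at most $Cn\eps'$. Concentration on the sphere and $\tau(S)=1+o(1)$ give
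\[
\pi(|u_i^\top Su_i-1|>\eps/2\mid\lambda,\X)\le2e^{Cn\eps'-c\eps^2p}.
\]
Choose $\eps'$ so that the right side is exponentially small. If $|u_i^\top Su_i-1|\le\eps/2$, a draw from \eqref{eq:cond} lies in $[1-\eps,1+\eps]$ except with probability $e^{-cn}$. A union bound over $i$ proves the claim.

The initial law is at most $\pi(\cdot\mid\X)/\pi(\mathcal W'\mid\X)$. Invariance preserves this bound at every step. Hence the probability of moving from $\mathcal W'$ to its complement at any given step is at most
\[
\frac{\pi(\mathcal W\setminus\mathcal W'\mid\X)}{\pi(\mathcal W'\mid\X)}+e^{-cp}\le e^{-2c'\sqrt p}
\]
for some $c'>0$, by Lemma \ref{lem:well}. Summing over the first $e^{c'\sqrt p}$ steps proves the theorem.
\end{proof}

\end{document}
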